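\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\est}[1]{\widehat{#1}}
\newcommand{\spt}{\mathrm{spt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{center}
{\large\bf Hat matrices for analytic models, with applications to\\
$\boldsymbol{L_0}$ regularized estimation under arbitrary designs}\\[1.5ex]
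Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In linear regression, the effect of the errors on the least squares
(LS) fit is governed by the hat matrix, whose trace is bounded whatever
the design. We prove that every real analytic model on a compact domain
has such a matrix as well. Nothing is assumed about the design,
identifiability, or the rank of the Jacobian. It follows that (1) LS has
prediction risk $O(\sigma^2/n)$ uniformly over designs and parameters,
and is weakly consistent under the condition that Wu showed to be
necessary; (2) $L_0$ regularization over supports of bounded size works
as in the linear model, the nonlinearity costing an additive constant;
and (3) $O(\delta^{-2})$ responses suffice to solve an LS problem of any
size within a factor $1+\delta$. For analytic likelihoods, including
mixtures of experts, we obtain a uniform exponential bound on the
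likelihood ratio statistic. The proofs rest on a basis theorem for
analytic germs that is uniform over compact families. The main result
is false for $C^\infty$ models.
\end{abstract}

\section{Introduction}
Much of the theory of linear regression, sparse or not, needs no
assumption on the design. The LS fit depends on the errors only through
their projection on a subspace of known dimension, and bounds on the
prediction error follow at once. Conditions on the design enter later,
when one passes from the fitted values to the parameter.

For a nonlinear model
\begin{align}\label{eq:model}
y_i=g(x_i,\beta)+\epsilon_i,\qquad 1\le i\le n,
\end{align}
there is no such subspace. Chi \cite{chi} considered the sparse case
$g(x,\beta)=f(x\tp\beta)$ with $f$ analytic. By expanding $f$ in power
series, he reduced the effect of the errors to countably many linear
statistics, and bounded the error of the $L_0$ regularized estimator on
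a restricted domain. His bounds require an incoherent design and a slope
of $f$ bounded away from 0, and they deteriorate when the singularities
of $f$ force the use of many discs of convergence. He also asked whether
analyticity is needed.

The same difficulty is found in fixed dimension. The classical results
on nonlinear LS assume regular growth of
$\sum_{i\le n}[g(x_i,\theta)-g(x_i,\theta')]^2$ \cite{jennrich,wu,pr}.
Wu \cite{wu} showed that divergence of this sum for all
$\theta\ne\theta'$ is necessary for a consistent estimator to exist. It
is also sufficient in linear models \cite{drygas} and on finite
parameter sets, but on general compact sets Wu needed further
conditions. For singular models, such as mixtures and neural networks,
covering arguments lose a factor $\ln n$; see for example \cite{hyj}.
The factor is absent from Watanabe's asymptotics for a fixed
distribution of the data \cite{watanabe}, and it has been removed for
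location mixtures by a study of their particular geometry
\cite{gvh,doss}. To our knowledge, there is no result for general
analytic models that is uniform over the parameter and the design.

We show that analyticity and compactness suffice for such a result. A
power series expansion can always be rearranged, in a way that depends
on the design, so that its coefficients are controlled by the distance
between fitted values instead of the distance between parameters. The
rearranged expansion gives a matrix that plays the role of the hat
matrix. In particular, Wu's condition is sufficient for weak consistency
in every analytic model on a compact domain. We also show that it is not
sufficient for $C^\infty$ models, even with one parameter.

Section \ref{sec:prelim} states the property of the hat matrix that we
need. Section \ref{sec:main} contains the main result. LS regression is
treated in Section \ref{sec:ls} and the maximum likelihood estimator
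(MLE) in Section \ref{sec:mle}, where logistic regression with unknown
label noise and mixtures of experts serve as examples. All proofs but
one are deferred to Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Euclidean and Hilbert norms are written $\norm\cdot$. For symmetric
matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Cubes
are balls of $\norm\cdot_\infty$. A function with values in a separable
real Hilbert space $\cE$ is \emph{analytic} if it is locally the sum of
an absolutely convergent power series. It is analytic \emph{near} a set
if it is analytic on an open neighborhood of that set. Estimators are
measurable selections of the optimizers that define them.

\subsection{The hat matrix condition and its use}
Let $\cM\subset\R^n$ be a set of candidate mean vectors. A \emph{secant}
of $\cM$ is a difference of two of its points.

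\medskip\noindent\textbf{Condition H($\kappa$).}
There is a symmetric $n\times n$ matrix $H$, with $0\preceq H\preceq2I$
and $\tr H\le\kappa$, such that
\begin{align}\label{eq:H}
\ip bz^2\le\norm z^2\,b\tp Hb\qquad
\text{for all $b\in\R^n$ and all secants $z$ of $\cM$.}
\end{align}

If $\cM$ is a subspace, the condition holds with the usual hat matrix
and $\kappa=\dim\cM$. Some results will use the tail assumption of
\cite{chi}, which allows dependent errors:
\begin{align}\label{eq:tail}
\prob\{|\ip a\epsilon|>t\norm a\}\le2e^{-t^2/(2\sigma^2)},
\qquad a\in\R^n,\ t>0.
\end{align}

\begin{prop}\label{prop:basic}
Suppose $\cM$ satisfies Condition H($\kappa$) and $y=\mu+\epsilon$.

(1) If $\est\mu$ is a point of $\cM$ nearest to $y$, then
$\norm{\est\mu-\mu}\le\inf_{\mu'\in\cM}\norm{\mu'-\mu}
+2(\epsilon\tp H\epsilon)^{1/2}$.

(2) Under \eqref{eq:tail},
$\prob\{\epsilon\tp H\epsilon>4\sigma^2\kappa+16\sigma^2t\}\le3e^{-t}$
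for all $t>0$.
\end{prop}

\begin{proof}
(1) For $\mu'\in\cM$,
\[
\norm{\est\mu-\mu}^2-\norm{\mu'-\mu}^2\le2\ip\epsilon{\est\mu-\mu'}
\le2(\epsilon\tp H\epsilon)^{1/2}(\norm{\est\mu-\mu}+\norm{\mu'-\mu}).
\]
If the last factor is 0 there is nothing to prove. Otherwise divide by it.

(2) Integrating \eqref{eq:tail} gives
$\mean\exp\{\ip a\epsilon^2/(4\sigma^2\norm a^2)\}\le3$ for $a\ne0$, and
hence $\mean e^{\ip a\epsilon}\le3e^{\sigma^2\norm a^2}$. With
$\xi\sim N(0,I)$ independent of $\epsilon$,
\[
\mean\exp\frac{\epsilon\tp H\epsilon}{16\sigma^2}
=\mean\exp\frac{\ip{H^{1/2}\xi}\epsilon}{\sqrt8\,\sigma}
\le3\,\mean e^{\xi\tp H\xi/8}=3\det(I-H/4)^{-1/2}\le3e^{\kappa/4},
\]
because $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$. Apply Markov's inequality.
\end{proof}

\section{Analytic models}\label{sec:main}
\subsection{Setup and main result}
Let $\Omega\subset\R^{d_0}\times\R^d$ be compact. A \emph{design} is any
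finite sequence $x_1,\ldots,x_n\in\R^{d_0}$. Its parameter domain is the
compact set
\[
\Theta=\{\theta:(x_i,\theta)\in\Omega,\ 1\le i\le n\},
\]
which we assume to be nonempty. The simplest case is
$\Omega=\cX\times\Theta$ with all $x_i\in\cX$. For a function $G$ on
$\Omega$, write $G_\theta=(G(x_1,\theta),\ldots,G(x_n,\theta))$.

\begin{theorem}\label{thm:expand}
Let $G$ be $\cE$-valued and analytic near $\Omega$. There is a summable
sequence $\gamma_\nu>0$, depending only on $G$ and $\Omega$, with the
following property. For every design there are a probability vector
$(\pi_1,\ldots,\pi_n)$ and vectors $v_\nu=(v_{\nu1},\ldots,v_{\nu n})\in\cE^n$
with $\norm{v_{\nu i}}^2\le\pi_i$, such that for all $\theta\in\Theta$,
\begin{align}\label{eq:expand}
G_\theta=\norm{G_\theta}\sum_{\nu=1}^\infty a_\nu(\theta)v_\nu,
\qquad|a_\nu(\theta)|\le\gamma_\nu.
\end{align}
\end{theorem}

The theorem applies to secants. For this one takes $(\theta,\theta')$ as
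the parameter and $G=g(x,\theta)-g(x,\theta')$, on the compact set where
both $(x,\theta)$ and $(x,\theta')$ are in $\Omega$.

\begin{theorem}\label{thm:hat}
Let $g$ be real valued and analytic near $\Omega$. There is
$\kappa=\kappa(g,\Omega)<\infty$ such that, for every $n$ and every
design, $\{g_\theta:\theta\in\Theta\}$ satisfies Condition H($\kappa$).
\end{theorem}

\subsection{Comments}
First, the theorems cover sums of exponentials, rational models without
poles on the domain, and networks of any fixed architecture with
logistic, tanh or softmax units, provided inputs and parameters are
bounded. Parameters may be redundant, and design points may accumulate
anywhere at any speed.

Second, the content of Theorem \ref{thm:expand} is the factor
$\norm{G_\theta}$. With $\sqrt n$ in its place, \eqref{eq:expand} follows
from Cauchy's estimates. Bounds of that absolute kind underlie the
description of model manifolds as thin ribbons in \cite{quinn}. However,
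cancellation can make a secant far shorter than the terms of its Taylor
series, and which secants are short depends on the design. The theorem
says that all such cancellation can be absorbed in the choice of the
$v_\nu$.

Third, \eqref{eq:H} gives $z_i^2\le H_{ii}\norm z^2$, so
$\sum_i\sup_zz_i^2/\norm z^2\le\kappa$. This sum is the total sensitivity
of Langberg and Schulman \cite{ls}, which also governs the sampling
bounds for nonlinear LS in \cite{est}. Bounding it is a step in our
proof.

Finally, $\kappa$ is obtained by compactness and we give no formula for
it. Proposition \ref{prop:counter} shows that it can grow arbitrarily
fast with the dimension. Compactness of the domain cannot be omitted:
with unbounded parameters, likelihood ratio statistics diverge for normal
mixtures \cite{hartigan}, for neural network regression \cite{fukumizu},
and, over worst case designs, for logistic regression \cite{cpz}.

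\subsection{Models with sparse linear structures}\label{ssec:sparse}
Let $X$ be an $n\times p$ matrix with rows $X_i\tp$, and let $f$ be
analytic near a compact set $K\subset\R^k\times\R^{k'}$. The parameter
$u=(B,w)$ consists of a matrix $B\in\R^{p\times k}$ and a vector
$w\in\R^{k'}$. Let $\spt(u)$ be the set of indices of the nonzero rows
of $B$, and put
\[
f_u=(f(B\tp X_i,w))_{i\le n},\qquad
D_h=\{u:|\spt(u)|\le h,\ (B\tp X_i,w)\in K\text{ for all }i\}.
\]
For $k=1$ and $k'=0$ these are the model and the restricted domain of
\cite{chi}. Neither $X$ nor $B$ is assumed bounded, but a change of basis
brings us back to the compact case.

\begin{prop}\label{prop:reduce}
For each $h$ there are a compact set $\Omega_h$ and a function $g$
analytic near it, depending only on $f$, $K$ and $h$, with the following
property. For every $X$ and every $S$ with $|S|\le2h$, there is a design
for which $\{f_u:u\in D_{2h},\ \spt(u)\subset S\}$ is contained in
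$\{g_\theta:\theta\in\Theta\}$.
\end{prop}

For real valued $f$ we write $\kappa_h=\kappa(g,\Omega_h)$. It does not
depend on $n$, $p$ or $X$.

\section{Least squares regression}\label{sec:ls}
\subsection{Risk and consistency}
Consider \eqref{eq:model} with $g$ analytic near $\Omega$ and
$\beta\in\Theta$. Let $\est\beta$ minimize $\norm{y-g_\theta}$ over
$\Theta$.

\begin{theorem}\label{thm:ls}
Suppose only that $\mean(\epsilon\epsilon\tp)\preceq\sigma^2I$.

(1) For every design, $\mean\norm{g_{\est\beta}-g_\beta}^2\le4\kappa\sigma^2$.

(2) Let $\Omega=\cX\times\Theta$ and $x_1,x_2,\ldots\in\cX$. If
\begin{align}\label{eq:wu}
\sum_{i=1}^\infty[g(x_i,\theta)-g(x_i,\beta)]^2=\infty
\quad\text{for every }\theta\in\Theta\setminus\{\beta\},
\end{align}
then $\est\beta\to\beta$ in probability as $n\to\infty$.
\end{theorem}

For i.i.d.\ normal errors, finiteness of the sum in \eqref{eq:wu} makes
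the laws of $(y_1,y_2,\ldots)$ under $\theta$ and $\beta$ equivalent, by
Kakutani's theorem. Thus LS is weakly consistent on $\Theta$ whenever any
estimator is. The sum may diverge arbitrarily slowly, so a risk bound
with an extra factor $\ln n$ would not give this conclusion.

\subsection{$L_0$ regularization}
In the setting of Section \ref{ssec:sparse}, let $y=f_\beta+\epsilon$ and
$s=|\spt(\beta)|$. For a search domain $D$ containing $\beta$, on which
the minimum is attained, define
\begin{align}\label{eq:l0}
\est\beta=\mathop{\arg\min}_{u\in D}\big[\norm{y-f_u}^2+c_r|\spt(u)|\big].
\end{align}

\begin{theorem}\label{thm:l0}
Suppose \eqref{eq:tail} holds. Let $X$ be arbitrary and $q\in(0,1)$.

(1) If $D\subset D_h$ and $c_r=32\sigma^2\ln p$, then with probability
at least $1-q$,
\[
\norm{f_{\est\beta}-f_\beta}^2\le
64\sigma^2[s\ln p+\ln(9/q)]+16\sigma^2\kappa_h.
\]

(2) Let $k=1$, $k'=0$, and let $K$ be an interval. There is $C=C(f,K)$
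such that, if $D\subset D_p$ and $c_r=C\sigma^2\ln(2p)$, then with
probability at least $1-q$,
\[
\norm{f_{\est\beta}-f_\beta}^2\le2C\sigma^2[s\ln(2p)+\ln(16/q)].
\]
\end{theorem}

In part (1), neither the tuning parameter nor the coefficient of
$s\ln p$ involves $f$ or $X$. A covering argument would give a term of
order $h\ln(2+n/\sigma^2)$ in place of $\kappa_h$. If $\sigma$ and $h$
are fixed and $p$ is a power of $n$, that term is of the same order as
$\ln p$, so the gain here is uniformity in $n$ and $\sigma$.

Part (2) is more elementary. It shows that in the model of \cite{chi} no
bound on the support is needed. Under the slope and coherence conditions
there, $\norm{f_u-f_\beta}^2\ge c_2n\norm{u-\beta}^2$
\cite[Proposition 4.1]{chi}, so $\norm{\est\beta-\beta}$ is of order at
most $\sigma\sqrt{s\ln p/(c_2n)}$. The factor $\sqrt h$ that comes from
multiple discs in \cite[Proposition 5.5]{chi} does not appear.

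\subsection{Fitting from a bounded number of responses}
The next result involves no statistical model. Let $\pi$ be the
probability vector of Theorem \ref{thm:expand} for the secants of
$\{g_\theta\}$. It depends on the design but not on $y$. Draw
$i_1,\ldots,i_N$ independently from $\pi$, and let $\tilde\beta$ minimize
$\sum_{j\le N}[y_{i_j}-g(x_{i_j},\theta)]^2/\pi_{i_j}$ over $\Theta$.

\begin{theorem}\label{thm:sample}
There is $C=C(g,\Omega)$ such that, for every design, every $y\in\R^n$
and all $\delta,q\in(0,1)$, if $N\ge C/(q\delta^2)$, then with probability
at least $1-q$,
\[
\norm{y-g_{\tilde\beta}}^2\le(1+\delta)\min_{\theta\in\Theta}\norm{y-g_\theta}^2.
\]
\end{theorem}

Relative error guarantees with $N$ independent of $n$ are known for
linear regression \cite{cp}. For Lipschitz single index models, the
guarantees in \cite{gajjar} contain an additive term that depends on the
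size of the optimal parameter.

\subsection{The role of analyticity and of the dimension}
\begin{prop}\label{prop:counter}
(1) There are $f\in C^\infty(\R)$ and $x_1,x_2,\ldots\in[0,1]$ such that
the model $g(x,\theta)=f(x\theta)$, $\Theta=[5/4,7/4]$, satisfies
\eqref{eq:wu} for every $\beta$, and yet, with i.i.d.\ $N(0,1)$ errors
and $\beta=5/4$, the LS estimator has
$\limsup_n\prob\{\est\beta>3/2\}=1$.

(2) For any sequence $\omega_h>0$ there is an entire function $\varphi$
with the following property. Let $f(t_1,t_2)=\varphi(t_1)+t_2$ and
$K=[-1,1]^2$. For infinitely many $h$, there are $X$ with $p=h$,
$\sigma>0$, and errors satisfying \eqref{eq:tail}, such that for
$\beta=0$ and $D=D_h$ the estimator of Theorem \ref{thm:l0}(1) always has
$\norm{f_{\est\beta}-f_\beta}^2\ge\omega_h\sigma^2$.
\end{prop}

Thus, for bounds that are uniform over designs, smoothness cannot replace
analyticity. Also, Theorem \ref{thm:l0}(2) has no analogue for two
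indices.

\section{Maximum likelihood estimation}\label{sec:mle}
\subsection{Setup and main result}
Let $\phi(y\,|\,x,\theta)$, $(x,\theta)\in\Omega$, be probability
densities with respect to a $\sigma$-finite Borel measure $\lambda$ on a
Euclidean space, continuous in $\theta$ for each $y$ and $x$.

\medskip\noindent\textbf{Condition L.}
There is a measurable function $\phi_0>0$ such that
$\phi(y\,|\,x,\theta)\ge\phi_0(y)$ on $\Omega$, and
$(x,\theta)\mapsto\phi(\cdot\,|\,x,\theta)$ is analytic near $\Omega$ as
a map into $\cE=L^2(d\lambda/\phi_0)$.
\medskip

Write $\phi_{i\theta}=\phi(\cdot\,|\,x_i,\theta)$. Let $y_i\sim\phi_{i\beta}$
be independent, with $\beta\in\Theta$, and put
\[
L(\theta)=\sum_{i=1}^n\ln\frac{\phi_{i\theta}(y_i)}{\phi_{i\beta}(y_i)},
\qquad
\rho(\theta)=\sum_{i=1}^n\int\frac{(\phi_{i\theta}-\phi_{i\beta})^2}{\phi_0}\,d\lambda.
\]
Each term of $\rho$ dominates the corresponding $\chi^2$,
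Kullback--Leibler and squared Hellinger divergences. By \eqref{eq:equiv}
below, it is also at most a constant multiple of each.

\begin{theorem}\label{thm:mle}
(1) Under Condition L there are $c,C>0$, depending only on the family,
$\phi_0$ and $\Omega$, such that for every design and every
$\beta\in\Theta$,
\begin{align}\label{eq:mgf}
\mean\exp\Big\{\frac18\sup_{\theta\in\Theta}[L(\theta)+c\rho(\theta)]\Big\}\le C.
\end{align}
In particular, the MLE satisfies
$\prob\{L(\est\beta)+c\rho(\est\beta)>8t\}\le Ce^{-t}$.

(2) In the setting of Section \ref{ssec:sparse}, let $y_i$ have density
$\phi(\cdot\,|\,B\tp X_i,w)$, where the family satisfies Condition L on
$K$. Let $\beta\in D_h$, and let $\est\beta$ maximize
$L(u)-8|\spt(u)|\ln p$ over $D_h$. Then with probability at least $1-q$,
\[
c\rho(\est\beta)\le8\big[\,|\spt(\beta)|\ln p+\ln(C_h/q)\big].
\]
Here $c>0$ depends only on the family, $\phi_0$ and $K$, and $C_h$ depends
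also on $h$.
\end{theorem}

Since $L(\est\beta)\ge0$ in part (1), the likelihood ratio statistic and
the total divergence of the MLE both have exponential tails, uniformly in
$n$, the design and $\beta$. The Fisher information may be singular.

\subsection{Logistic regression with unknown noise, and mixtures}
Suppose the labels of a logistic model are flipped at random, so that the
observed label is 1 with probability
\[
\frac{w_0+w_1e^t}{1+e^t},\qquad t=X_i\tp B.
\]
In \cite{chi}, $w_0$ and $w_1$ are known and distinct. Now let them be
unknown, and take $K=[-r,r]\times[a,1-a]^2$ with $0<a<1/2$. Condition L
holds with $\phi_0=a$. Theorem \ref{thm:mle}(2) therefore applies, with
constants that do not deteriorate as $w_1-w_0\to0$ or $B\to0$, where
identifiability is lost.

Next consider a mixture of $J$ experts,
\[
\phi(y\,|\,t,t')=\sum_{j=1}^J\frac{e^{t_j}}{\sum_le^{t_l}}\,
\frac{e^{-(y-t_j')^2/2}}{\sqrt{2\pi}},
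\]
whose $2J$ linear indices $(t,t')$ range over a compact set. For a
suitable $A$, one can take $\phi_0(y)=A^{-1}e^{-y^2/2-A|y|}$, and
$|\phi|\le Ae^{-y^2/2+A|y|}$ on a complex neighborhood of that set.
Cauchy's estimates then give Condition L. Hence, for fixed $p$, the MLE
has average Kullback--Leibler risk $O(1/n)$ for every design, even when
$J$ is larger than the true number of experts.

\section{Technical details}\label{sec:proofs}
\subsection{A uniform basis theorem}
Let $\cO_d$ be the ring of germs at 0 of real analytic functions of
$\theta\in\R^d$, with $\cO_0=\R$, and let $\mathfrak m$ be its maximal
ideal. We use three classical facts \cite{am,ruiz}. The ring is
Noetherian. Every ideal $\mathfrak a$ equals
$\bigcap_N(\mathfrak a+\mathfrak m^N)$ (Krull). A germ that does not
vanish identically on the last coordinate axis is a unit times a
polynomial in the last variable, with coefficients analytic in the other
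variables (Weierstrass).

Call a subset of $\cO_d$ \emph{tame} if it is contained in a finite union
of sets $\{G(x,\cdot):x\in\cX\}$, where $\cX$ is a compact subset of some
Euclidean space and $G$ is analytic near $\cX\times\{0\}$. Bounded sets
of constants are tame, and so are finite unions, sums and products of
tame sets. Tameness is preserved by a fixed linear change of variables
and by the inclusion $\cO_{d-1}\subset\cO_d$. By compactness, the members
of a tame set extend holomorphically to a common polydisc, with a common
bound.

The next lemma uses a device of Denef and van den Dries \cite{dvdd}:
normalized Taylor coefficients are treated as new parameters.

\begin{lemma}\label{lem:prep}
Let $d\ge1$. A tame set $\cF\subset\cO_d$ is a finite union of pieces,
each with the following property. After a linear change of variables,
every member of the piece has the form
\[
b\,U(\theta)\sum_{l=0}^{\ell}c_l(\theta_1,\ldots,\theta_{d-1})\theta_d^l,
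\qquad b\in\R,
\]
where $\ell$ is fixed, $U$ and $1/U$ lie in a fixed tame subset of
$\cO_d$, and the $c_l$ lie in a fixed tame subset of $\cO_{d-1}$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat the germs $G(x,\cdot)$ for $x$ near a
point $x_0$. Write $G=\sum_\alpha a_\alpha(x)\theta^\alpha$. The ideal
generated by the germs of the $a_\alpha$ at $x_0$ is generated by those
with $|\alpha|\le N$, for some $N$. In the ring of germs at $(x_0,0)$, let
$\mathfrak a$ be generated by the $a_\alpha\theta^{\alpha'}$ with
$|\alpha|\le N$ and $|\alpha'|=N+1$. Every term of
$\sum_{|\alpha|>N}a_\alpha\theta^\alpha$ is in $\mathfrak a$, so by Krull's
theorem the sum is in $\mathfrak a$. Hence, for $x$ in a small closed ball
$\cX_0$ around $x_0$,
\[
G(x,\theta)=\sum_{|\alpha|\le N}a_\alpha(x)[\theta^\alpha+R_\alpha(x,\theta)],
\]
where each $R_\alpha$ is analytic near $\cX_0\times\{0\}$ and vanishes to
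order greater than $N$ at $\theta=0$.

Put $\tilde G(x,z,\theta)=\sum_{|\alpha|\le N}z_\alpha[\theta^\alpha+R_\alpha(x,\theta)]$,
and let $Z$ be the unit sphere in the space of $z=(z_\alpha)$. Each
$G(x,\cdot)$ is a real multiple of $\tilde G(x,z,\cdot)$ for some $z\in Z$.
For every $(x,z)\in\cX_0\times Z$, the germ $\tilde G(x,z,\cdot)$ is
nonzero, since its Taylor polynomial of degree $N$ is
$\sum z_\alpha\theta^\alpha$. So, after a linear change of $\theta$, the
Weierstrass theorem applies to $\tilde G$ at $(x,z,0)$, in all the
variables jointly. This gives the required form on a compact neighborhood
of $(x,z)$. Finitely many such neighborhoods cover $\cX_0\times Z$.
\end{proof}

We now follow the induction of R\"uckert's basis theorem, keeping all
coefficients in tame sets. Write $\R\cF^r$ for the set of real multiples
of $r$-vectors with entries in $\cF$. It is essential that the multiples
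are unrestricted. For $d=0$, the result is a form of the existence of
barycentric spanners \cite{ak}.

\begin{prop}\label{prop:basis}
For every tame $\cF\subset\cO_d$ and $r\ge1$, there are an integer $m\ge1$
and a tame $\cH\subset\cO_d$ with the following property. For any $n$ and
$F_1,\ldots,F_n\in\R\cF^r$, there is $J\subset\{1,\ldots,n\}$ with
$|J|\le m$ such that
\[
F_i=\sum_{j\in J}h_{ij}F_j,\qquad h_{ij}\in\cH,\quad1\le i\le n.
\]
\end{prop}

\begin{proof}
Denote the statement by $P(d,r)$. For $P(0,1)$, take $m=1$, $\cH=[-1,1]$,
and an index that maximizes $|F_j|$. It remains to prove two implications.

\emph{$P(d,1)$ and $P(d,r-1)$ imply $P(d,r)$.} Apply $P(d,1)$ to the first
entries of the $F_i$, to get $J_1$ with $|J_1|\le m_1$ and coefficients
$h_{ij}$ in a tame set $\cH_1$. Then
$F_i'=F_i-\sum_{j\in J_1}h_{ij}F_j$ has first entry 0. Write $F_i$ as $b_i$
times a member of $\cF^r$. Factoring out the largest of $|b_i|$ and
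$|b_j|$, $j\in J_1$, shows that $F_i'\in\R(\cF')^r$, where $\cF'$ is the
sum of $[-1,1]\cF$ and $m_1$ copies of $[-1,1]\cH_1\cF$. This set is tame
and does not depend on the list. By $P(d,r-1)$ applied to the other
entries, $F_i'=\sum_{l\in J_2}h_{il}'F_l'$, with $|J_2|\le m_2$ and
$h_{il}'$ in a fixed tame set. Therefore
\[
F_i=\sum_{l\in J_2}h_{il}'F_l+
\sum_{j\in J_1}\Big(h_{ij}-\sum_{l\in J_2}h_{il}'h_{lj}\Big)F_j,
\]
and we can take $J=J_1\cup J_2$.

\emph{If $P(d-1,r)$ holds for all $r$, then $P(d,1)$ holds.} Split the list
according to the pieces of Lemma \ref{lem:prep}. It suffices to treat one
piece, and then take the union of the index sets. In the coordinates of
that piece, $F_i=U_iP_i$, where $P_i$ is a polynomial in $\theta_d$ whose
coefficient vector is in $\R\mathcal C^{\ell+1}$, for a fixed tame
$\mathcal C\subset\cO_{d-1}$. By $P(d-1,\ell+1)$,
$P_i=\sum_{j\in J}h_{ij}P_j$. Hence
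$F_i=\sum_{j\in J}(U_ih_{ij}/U_j)F_j$, and these coefficients lie in a
fixed tame set.
\end{proof}

\subsection{Proofs of the main results}
We first note how expansions can be merged. If $M$ families of vectors
$v_\nu$ are dominated by $M$ different probability vectors, replace the
latter by their average, divide the $v_\nu$ by $\sqrt M$, and multiply the
$\gamma_\nu$ by $\sqrt M$. It therefore suffices to prove
\eqref{eq:expand} on each of boundedly many parts of $\Theta$.

\begin{proof}[Proof of Theorem \ref{thm:expand} for $\cE=\R$]
\emph{Step 1: localization.} Choose $\delta>0$ so that $G$ is analytic at
all points within $\norm\cdot_\infty$-distance $2\delta$ of $\Omega$. For
$\theta_0$ in the projection of $\Omega$ on $\R^d$, let $\cX_0$ be the
compact set of $x$ such that $(x,\theta)\in\Omega$ for some
$\norm{\theta-\theta_0}_\infty\le\delta$. The set
$\cF=\{G(x,\theta_0+\cdot):x\in\cX_0\}$ is tame. Take $m$ and $\cH$ from
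Proposition \ref{prop:basis} with $r=1$. Choose $R\in(0,\delta]$ and
$A\ge1$ so that all members of $\cF\cup\cH$ are holomorphic and bounded by
$A$ on the polydisc of radius $R$. The identities of that proposition then
hold on the whole polydisc.

Let $Q$ be the open cube of radius $R/2$ around $\theta_0$. Finitely many
such cubes, chosen without reference to the design, cover the projection
of $\Omega$. Fix one that meets $\Theta$. Then all $x_i$ lie in $\cX_0$.

\emph{Step 2: total sensitivity.} We may assume $G_\theta\ne0$ for some
$\theta\in Q\cap\Theta$. Taking suprema over such $\theta$, put
\[
s_i=\sup\frac{G(x_i,\theta)^2}{\norm{G_\theta}^2},\qquad
S=\sum_is_i,\qquad\pi_i=s_i/S.
\]
Indices with $s_i=0$ can be discarded, with $v_{\nu i}=0$. Let
$F_i(\theta)=G(x_i,\theta)/\sqrt{s_i}$. We claim that
\begin{align}\label{eq:S}
S\le S_0:=2m^2(m+1)A^2.
\end{align}
For each $i$, choose $\theta^{(i)}\in Q\cap\Theta$ so that the numbers
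$M_{ji}=F_j(\theta^{(i)})^2/\norm{G_{\theta^{(i)}}}^2$ satisfy
$M_{ii}\ge1/2$. Note that $\sum_j\pi_jM_{ji}=1/S$ for every $i$.

Draw $i_0,\ldots,i_m$ independently from $\pi$. By Proposition
\ref{prop:basis}, some member $F_{i_b}$ of the list
$F_{i_0},\ldots,F_{i_m}$ is a combination of the other $m$ members, with
coefficients bounded by $A$ on $Q$. Evaluating at $\theta^{(i_b)}$ and
using the Cauchy--Schwarz inequality,
\[
\frac12\le M_{i_bi_b}\le mA^2\sum_{a\ne b}M_{i_ai_b}
\le mA^2\sum_{a\ne a'}M_{i_ai_{a'}}.
\]
The last sum runs over $m(m+1)$ ordered pairs, and each term has
expectation $1/S$. This proves \eqref{eq:S}.

\emph{Step 3: expansion.} Apply Proposition \ref{prop:basis} to the whole
list, to get $F_i=\sum_{j\in J}h_{ij}F_j$. Put $t=(\theta-\theta_0)/R$. By
Cauchy's estimates, $h_{ij}=\sum_\alpha h_{ij\alpha}t^\alpha$ with
$|h_{ij\alpha}|\le A$. For $\theta\in Q\cap\Theta$,
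\[
G(x_i,\theta)=\sum_{j\in J}\sum_\alpha
\big[A\sqrt S\,F_j(\theta)t^\alpha\big]\,\frac{\sqrt{\pi_i}\,h_{ij\alpha}}A.
\]
The last fraction does not depend on $\theta$, and its square is at most
$\pi_i$. By the definition of $s_j$, $|F_j(\theta)|\le\norm{G_\theta}$. So
the bracket is at most $A\sqrt{S_0}\,2^{-|\alpha|}\norm{G_\theta}$ in
absolute value. Since $|J|\le m$, these bounds give a summable sequence
that does not depend on the design.
\end{proof}

For general $\cE$ we need a form of Cartan's classical theorem on division
with bounds.

\begin{lemma}\label{lem:div}
Let $G$ be $\cE$-valued and analytic near a compact set $\Omega$, with
coordinates $G^1,G^2,\ldots$ in an orthonormal basis. There are $M$, $A$
and $\delta>0$ such that, for every $\zeta\in\Omega$ and all real $t$ with
$\norm t_\infty\le1/2$,
\[
G(\zeta+\delta t)=\sum_{l\le M}G^l(\zeta+\delta t)\sum_\alpha
h_{l\alpha}(\zeta)t^\alpha,\qquad
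h_{l\alpha}(\zeta)\in\cE,\quad\norm{h_{l\alpha}(\zeta)}\le A.
\]
In particular, $\norm G\le A\sum_{l\le M}|G^l|$ on $\Omega$.
\end{lemma}

\begin{proof}
Fix $\zeta_0\in\Omega$. The ideal $\mathfrak a$ generated by the germs of
all $G^k$ at $\zeta_0$ is generated by some $G^1,\ldots,G^M$. Take a
polydisc around $\zeta_0$ on whose closure the series of $G$ converges
absolutely. By Minkowski's inequality, the sup norms on this polydisc
satisfy $\sum_k\norm{G^k}_\infty^2<\infty$.

Let $\mathcal B$ be the space of bounded holomorphic functions on the
polydisc that are real at real points and whose germs are in
$\mathfrak a$. By Krull's theorem, membership in $\mathfrak a$ is described
by linear conditions on finite sets of Taylor coefficients. So
$\mathcal B$ is a Banach space. For large $j$, let $\mathcal B_j$ consist
of its members of the form $\sum_{l\le M}h_lG^l$, where the $h_l$ are
holomorphic, real at real points, and bounded by $j$ on the polydisc of
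radius $1/j$. These sets are convex and symmetric, are closed by Montel's
theorem, and cover $\mathcal B$. By Baire's theorem, one of them contains
a ball around 0.

Thus $G^k=\sum_{l\le M}h_{kl}G^l$ on a common polydisc, with
$\sup|h_{kl}|\le C\norm{G^k}_\infty$. By Cauchy's estimates,
$h_l=(h_{kl})_k$ is an analytic $\cE$-valued function, and
$G=\sum_{l\le M}G^lh_l$ near $\zeta_0$. Re-expand $h_l$ at the points
$\zeta$ near $\zeta_0$, and use a finite cover of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expand} for general $\cE$]
Take $M$, $A$ and $\delta$ from the lemma. Cover $\Theta$ by boundedly many
cubes of radius $\delta/2$ with centers $\theta_0\in\Theta$. On each cube,
with $t=(\theta-\theta_0)/\delta$,
\[
G(x_i,\theta)=\sum_{l\le M}\sum_\alpha G^l(x_i,\theta)\,t^\alpha\,
h_{l\alpha}(x_i,\theta_0).
\]
Insert the scalar expansion of $G^l_\theta$, with vectors $v^l_\nu$ and
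bounds $\gamma^l_\nu$, and note that $\norm{G^l_\theta}\le\norm{G_\theta}$.
This expands $G_\theta$ in the vectors
$(v^l_{\nu i}h_{l\alpha}(x_i,\theta_0)/A)_{i\le n}$, with summable bounds
$A\gamma^l_\nu2^{-|\alpha|}$. Merge over $l$ and over the cubes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hat}]
Apply Theorem \ref{thm:expand} to the secants, and choose $N$ with
$\sum_{\nu>N}\gamma_\nu\le1$. Let $\Pi$ be the orthogonal projection on the
span of $v_1,\ldots,v_N$. Put $v_\nu'=(I-\Pi)v_\nu$ and
$T=\sum_{\nu>N}\gamma_\nu v_\nu'(v_\nu')\tp$. Since $\norm{v_\nu}\le1$, we
have $\tr T\le1$, and also $T\Pi=0$. For a secant $z\ne0$,
\[
\frac{|\ip bz|}{\norm z}\le\norm{\Pi b}+\sum_{\nu>N}\gamma_\nu|\ip b{v_\nu'}|
\le\norm{\Pi b}+(b\tp Tb)^{1/2}.
\]
So Condition H($\kappa$) holds with $H=2(\Pi+T)$ and $\kappa=2N+2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
Let the columns of $X$ indexed by $S$ span a space of dimension $r\le2h$.
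Take an $n\times r$ basis matrix and an $r\times r$ submatrix of largest
absolute determinant, and multiply on the right by the inverse of that
submatrix. The resulting matrix $Z$ contains an identity submatrix, and by
Cramer's rule its entries are in $[-1,1]$. If $\spt(u)\subset S$, then
$XB=ZB'$, where the rows of $B'$ are among those of $XB$. Pad $Z$ and $B'$
with zeros so that $r=2h$. Use the rows of $Z$ as the design, and set
$\theta=(B',w)$ and $g(x,\theta)=f((B')\tp x,w)$. Let $\Omega_h$ be defined
by $\norm x_\infty\le1$, $\max|B'_{jl}|\le\max_{t\in K}\norm t_\infty$ and
$((B')\tp x,w)\in K$.
\end{proof}

\subsection{Proofs for LS regression}
\begin{proof}[Proof of Theorem \ref{thm:ls}]
Part (1) follows from Theorem \ref{thm:hat}, Proposition
\ref{prop:basic}(1) and $\mean(\epsilon\tp H\epsilon)\le\kappa\sigma^2$.
For (2), fix $\delta>0$. The partial sums in \eqref{eq:wu} are continuous
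in $\theta$ and increase to $\infty$ on the compact set
$\{\theta\in\Theta:\norm{\theta-\beta}\ge\delta\}$. Hence their minimum
$b_n$ over this set tends to $\infty$. By (1),
$\prob\{\norm{\est\beta-\beta}\ge\delta\}\le4\kappa\sigma^2/b_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l0}]
Let $Z_S$ consist of 0 and the unit vectors $z/\norm z$, where
$z=f_u-f_\beta\ne0$, $u\in D$ and $\spt(u)\subset S$. Put
$Q_S=\sup_{z\in Z_S}\ip\epsilon z^2$. For $S=\spt(\est\beta)$ and
$z=f_{\est\beta}-f_\beta$, \eqref{eq:l0} gives
$\norm z^2\le2\norm z\sqrt{Q_S}+c_r(s-|S|)$, and hence
\begin{align}\label{eq:l0basic}
\norm z^2\le4Q_S+2c_r(s-|S|).
\end{align}
We shall also use $\sum_Sp^{-|S|}=(1+1/p)^p\le e$.

(1) Apply Proposition \ref{prop:reduce} to $S\cup\spt(\beta)$, and then
Theorem \ref{thm:hat} and Proposition \ref{prop:basic}(2). With probability
at least $1-9e^{-t}$, for all $|S|\le h$,
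\[
Q_S\le4\sigma^2\kappa_h+16\sigma^2(|S|\ln p+t).
\]
Insert this in \eqref{eq:l0basic} with $t=\ln(9/q)$.

(2) Constants in this part depend only on $f$ and $K$. Apply Lemma
\ref{lem:prep} with $d=1$ to $\{f(t_0+\cdot)-a:a\in f(K)\}$, for each
$t_0\in K$. By compactness there are $\eta_0$, $\ell$ and $A$ such that, on
any subinterval of $K$ of length at most $\eta_0$, each $f-a$ equals $UP$,
where $P$ is a polynomial of degree at most $\ell$ and $|U'/U|\le A$.

Let $|S|=r\ge1$ and $0<\eta\le\min(\eta_0,1)$. The admissible vectors $Xu$
form an $\norm\cdot_\infty$-bounded subset of a space of dimension at most
$r$. They can be split into at most $(C/\eta)^r$ parts of
$\norm\cdot_\infty$-diameter at most $\eta$. On each part,
$z_i=(1+O(\eta))P_i(u)$, where the $P_i$ are polynomials of degree at most
$\ell$ in $r$ variables. So $z/\norm z$ is within $O(\eta)$ of
$P(u)/\norm{P(u)}$, where $P=(P_1,\ldots,P_n)$.

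The vectors $P(u)$ lie in a space of dimension $M\le(r+1)^\ell$. Let
$P^j(u)$ be orthonormal coordinates in it. At $b=1/\norm{P(u)}$, the signs
of the polynomials
\[
bP^j(u)-l\eta/\sqrt M,\qquad j\le M,\quad|l|\le\lceil\sqrt M/\eta\rceil,
\]
determine $P(u)/\norm{P(u)}$ to within $\eta$. Now $N$ polynomials of
degree at most $\ell+1$ in $r+1$ variables have at most
$[50(\ell+1)N]^{r+1}$ sign patterns \cite[Section 6.2]{matousek}. Hence the
$\eta$-entropy of $Z_S$ is at most $Cr\ln(2r/\eta)$, for all $0<\eta\le1$.

By \eqref{eq:tail} and Dudley's inequality \cite[Theorem 8.1.6]{vershynin},
with probability at least $1-2e^{-t}$, $\sqrt{Q_S}/\sigma$ is at most an
absolute constant times the sum of the entropy integral and $\sqrt t$. Thus
$Q_S\le C_1\sigma^2[|S|\ln(2p)+1+t]$, and this also holds for
$S=\emptyset$. Take $t=|S|\ln p+\ln(2e/q)$ and a union bound. Then
\eqref{eq:l0basic} gives the result with $C=4C_1$.
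\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Write $\ip ab_N=N^{-1}\sum_ja_{i_j}b_{i_j}/\pi_{i_j}$ and
$\Gamma=1+\sum\gamma_\nu$. Let $\theta^*$ minimize $\norm{y-g_\theta}$, and
put $b=y-g_{\theta^*}$. Since $v_{\nu i}^2\le\pi_i$, the variables
$\ip{v_\nu}{v_{\nu'}}_N$ and $\ip b{v_\nu}_N$ are unbiased for the
corresponding inner products, with variances at most $1/N$ and
$\norm b^2/N$. Let $\eta=\delta/48$. By \eqref{eq:expand} and the
inequalities of Minkowski and Markov, with probability at least
$1-2\Gamma^4/(N\eta^2)$, every secant $z$ satisfies
\[
|\ip zz_N-\norm z^2|\le\eta\norm z^2,\qquad
|\ip bz_N-\ip bz|\le\eta\norm b\norm z.
\]
For $z=g_{\tilde\beta}-g_{\theta^*}$ we have $\ip zz_N\le2\ip bz_N$, so
\[
\norm{y-g_{\tilde\beta}}^2-\norm b^2=\norm z^2-2\ip bz
\le\eta\norm z^2+2\eta\norm b\norm z.
\]
Since $\eta\le1/2$, this forces $\norm z\le6\norm b$. The right side is
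then at most $48\eta\norm b^2=\delta\norm b^2$.
\end{proof}

\subsection{Proofs for the MLE}
\begin{proof}[Proof of Theorem \ref{thm:mle}]
(1) Let $G=\phi(\cdot\,|\,x,\theta)-\phi(\cdot\,|\,x,\theta')$. The measure
$\phi_0\,d\lambda$ is finite, so its $L^2$ space has an orthonormal basis
of bounded functions $\psi_l$. The functions $\psi_l\phi_0$ form an
orthonormal basis of $\cE$, in which $G^l=\int G\psi_l\,d\lambda$. By
Lemma \ref{lem:div}, there is $c_0\in(0,1]$ such that
\begin{align}\label{eq:equiv}
\Big(\int|G|\,d\lambda\Big)^2\ge c_0\norm G^2
\quad\text{whenever }(x,\theta),(x,\theta')\in\Omega.
\end{align}
Apply Theorem \ref{thm:expand} to $G$. By projecting on the orthogonal
complement of $\phi_0$ in $\cE$, we may assume $\int v_{\nu i}\,d\lambda=0$.
By continuity, we may restrict $\theta$ to a countable dense subset of
$\Theta$. All the expansions then hold pointwise outside one null set.

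Put $\eta=c_0/256$. For $j\ge1$, consider the shell
$j-1\le\rho(\theta)<j$. On it,
$\phi_{i\theta}-\phi_{i\beta}=\sqrt j\sum_\nu a_\nu v_{\nu i}$ with
$|a_\nu|\le\gamma_\nu$. Choose $N$ with $\sum_{\nu>N}\gamma_\nu\le\eta/4$.
Split the shell into cells on which each of $a_1,\ldots,a_N$ varies by at
most $\eta/(2N)$. The number of cells is at most a constant $N_0$ that does
not depend on $j$, $\beta$ or the design. Within a cell, each $a_\nu$ varies
by at most $\eta w_\nu$, for a fixed sequence $w_\nu\ge0$ with sum 1.

Fix a cell and a point $\tilde\theta$ in it. As is customary \cite{bm}, we
average with the true density. Put
$\bar\phi_i=(\phi_{i\tilde\theta}+\phi_{i\beta})/2$ and
\[
W_{i\nu}=\eta\sqrt j\,\frac{v_{\nu i}(y_i)}{2\bar\phi_i(y_i)},\qquad
T_0=\sum_i\ln\frac{\bar\phi_i(y_i)}{\phi_{i\beta}(y_i)}.
\]
For $\theta$ in the cell, the inequality
$\sqrt{\phi_{i\theta}\phi_{i\beta}}\le(\phi_{i\theta}+\phi_{i\beta})/2$ gives
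\[
\frac{L(\theta)}2\le T_0+\sum_i\ln\Big(1+\sum_\nu b_\nu W_{i\nu}\Big),
\qquad|b_\nu|\le w_\nu.
\]
We have $2\bar\phi_i\ge\phi_{i\beta}$ and $\bar\phi_i\ge\phi_0$. Also, since
$v_{\nu i}$ has integral 0,
\[
\mean W_{i\nu}=\eta\sqrt j\int
\frac{v_{\nu i}(\phi_{i\beta}-\phi_{i\tilde\theta})}{4\bar\phi_i}\,d\lambda.
\]
With the Cauchy--Schwarz inequality, these facts give
\[
\sum_i\mean W_{i\nu}^2\le\eta^2j,\qquad\sum_i|\mean W_{i\nu}|\le\eta j/4.
\]

Split $W=W'+W''$, where $W'=W\mathbf 1\{|W|\le1\}$. For $|u'|\le1$ we have
$1+u'+u''\le e^{u'}(1+e|u''|)$. So $L(\theta)/2\le T_0+T_1+T_2$ throughout
the cell, where
\[
T_1=\sum_\nu w_\nu\Big|\sum_iW_{i\nu}'\Big|,\qquad
T_2=\sum_i\ln\Big(1+e\sum_\nu w_\nu|W_{i\nu}''|\Big).
\]
Use $\mean|W''|\le\mean W^2$, the bound $e^t\le1+t+t^2$ for $|t|\le1$,
independence over $i$, and Jensen's inequality over $\nu$. They yield
\[
\mean e^{T_1}\le2e^{\eta j/4+2\eta^2j},\qquad\mean e^{T_2}\le e^{e\eta^2j}.
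\]
For densities $\phi$ and $\phi'$,
$\int\sqrt{\phi\phi'}\le1-\frac18(\int|\phi-\phi'|)^2$. So \eqref{eq:equiv}
gives $\mean e^{T_0/2}\le e^{-c_0(j-1)/32}$. By H\"older's inequality with
exponents $2,4,4$,
\[
\mean\sup_{\text{cell}}e^{L(\theta)/8}\le\mean e^{(T_0+T_1+T_2)/4}
\le2e^{-c_0(j-1)/64+2\eta j}\le3e^{-c_0j/128}.
\]
Take $c=c_0/32$ and sum over the cells and shells. This gives
\eqref{eq:mgf} with $C=3N_0\sum_{j\ge1}e^{-c_0j/256}$.

(2) The constant $c_0$ in \eqref{eq:equiv} can be chosen for all pairs of
points of $K$, so $c$ does not depend on $h$. Apply Proposition
\ref{prop:reduce} and part (1) to each $S\cup\spt(\beta)$ with $|S|\le h$.
With probability at least $1-C_he^{-t}$, every $u\in D_h$ satisfies
$L(u)+c\rho(u)\le8(|\spt(u)|\ln p+t)$. On the other hand,
$L(\est\beta)\ge8(|\spt(\est\beta)|-|\spt(\beta)|)\ln p$. Subtract, and take
$t=\ln(C_h/q)$.
\end{proof}

\subsection{The counterexamples}
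\begin{proof}[Proof of Proposition \ref{prop:counter}]
(1) Given smooth functions $b_1,b_2,\ldots$ with compact supports in
$(1,2)$, put
\[
f(t)=\sum_{l\ge1}N_l^{-1/2}b_l(2^lt),
\]
where the integer $N_l$ is so large that the $l$th term has $C^l$ norm at
most $2^{-l}$. Then $f\in C^\infty(\R)$. Let the $l$th block of the design
consist of $N_l$ copies of $2^{-l}$. Up to a term free of $\theta$, this
block contributes $[b_l(\beta)+\xi_l-b_l(\theta)]^2$ to the LS criterion,
where the $\xi_l$ are i.i.d.\ $N(0,1)$.

Choose the $b_l$ in stages. Stage $k$ starts with one function equal to
$\theta$ on $\Theta$. These functions ensure \eqref{eq:wu}. The stage
continues with $M_k$ functions that have disjoint supports in $(3/2,7/4)$
and maximum $\sqrt{\ln M_k}$. Let $\beta=5/4$. As $M_k\to\infty$, with
probability tending to 1, one of the corresponding $\xi_l$ exceeds
$\sqrt{\ln M_k}$. At the peak of that $b_l$, the contribution of these $M_k$
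blocks is smaller by at least $\ln M_k$ than at any $\theta\le3/2$. The
oscillation over $\Theta$ of the contribution of all earlier blocks is a
finite random variable whose law does not depend on $M_k$. So $M_k$ can be
chosen such that $\prob\{\est\beta>3/2\}\ge1-1/k$ at the end of stage $k$.

(2) We construct $\varphi=\sum_kP_k$ from real polynomials with $P_k(0)=0$
and $|P_k|\le2^{-k}$ on the complex disc of radius $k$, starting with
$P_1=0$. Given $\varphi_k=P_1+\cdots+P_k$, choose
$h\ge\max(k,\deg\varphi_k)$ and $n\ge16\omega_h+128h\ln h$. Put $x_i=i/n$
and $X_{ij}=x_i^j$ for $1\le j\le h$. For each $a\in\{-1,1\}^n$ choose
$\tau_a\in(0,1]$, in such a way that all the products $\tau_ax_i$ are
distinct. By interpolation, there is a polynomial with $P_{k+1}(0)=0$ and
$P_{k+1}(\tau_ax_i)=\sigma a_i$. Take $\sigma>0$ so small that $P_{k+1}$
meets all the size requirements imposed so far. Require of the later
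polynomials that $|P_{k+1+l}|\le2^{-l-1}\sigma$ on $[-1,1]$, for $l\ge1$.

The vectors $(\tau_ax_i)_i$ and $(-\varphi_k(\tau_ax_i))_i$ lie in the column
space of $X$ and in $[-1,1]^n$. They define a parameter $u\in D_h$ with
$f_u=((\varphi-\varphi_k)(\tau_ax_i))_i$, so
$\norm{f_u-\sigma a}_\infty\le\sigma/2$. Let $\epsilon=\sigma a$, with $a$
uniformly distributed. Then \eqref{eq:tail} holds by Hoeffding's
inequality, and $y=\sigma a$ because $f_\beta=0$. Comparison with $u$ in
\eqref{eq:l0} gives
\[
\norm{y-f_{\est\beta}}^2\le n\sigma^2/4+32\sigma^2h\ln h\le n\sigma^2/2.
\]
As $\norm y=\sigma\sqrt n$, we conclude that
$\norm{f_{\est\beta}-f_\beta}^2\ge n\sigma^2/16\ge\omega_h\sigma^2$.
\end{proof}

\end{document}
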